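# Worst-Case Dependence on the State Dimension for ABC Approximations of Hidden Markov Models with Independent Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the dimension $d$ of the hidden state affects approximate Bayesian computation (ABC) for hidden Markov models. For any $n$ data and tolerance $\epsilon$, Ehrlich, Jasra and Kantas bounded the ABC bias of the score by $Cn\epsilon$ and that of the filter derivative by $C\epsilon$. We ask how small $C$ can be. We assume that the hidden coordinates are independent Markov chains whose transition densities vary by at most a factor $B$ with the starting point. The likelihood may couple all coordinates, but is bounded above and below, and all regularity constants are independent of $d$. Put $T=(1+B/d)^d$. For product initial laws, the best constant is $T^{\Theta(1)}$ for the filter and $\sqrt d\,T^{\Theta(1)}$ for the score and filter derivative. Exponential growth in $d$ therefore does occur, but stops once $d$ is of order $B$. For arbitrary initial laws and fixed $B>1$, the exact orders of the three constants are $\log d$, $\sqrt d\log d$ and $\sqrt d\log^2d$. For product initial laws, $T$ also governs the cost of estimating the log-likelihood by simulation. Throughout, the initial law is free of the parameter, and the lower bounds concern worst-case data.

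**Key-Words**: Approximate Bayesian Computation, Hidden Markov Models, High Dimensions, Hypercontractivity, Lower Bounds

## 1 Introduction

A hidden Markov model (HMM) consists of an unobserved Markov chain $\{X_k\}_{k\ge0}$, with initial law $\mu$ and transition density $f_\theta(x'|x)$, and observations $\{Y_k\}_{k\ge1}$. Given the chain, the observations are independent with densities $g_\theta(y|X_k)$. When $g_\theta$ can be sampled but not evaluated, ABC replaces it by its average over a ball of radius $\epsilon$ about the observed point.

Under strong mixing, the resulting bias is well understood as a function of $n$ and $\epsilon$. It is $\mathcal O(\epsilon)$ for the filter [13] and $\mathcal O(n\epsilon)$ for the score [7, 10]. Ehrlich, Jasra and Kantas [10] also proved a time-uniform $\mathcal O(\epsilon)$ bound for the filter derivative. See [6] for sharper rates for the maximum likelihood estimator in smooth, well-specified models.

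The method in [10] is recommended for large state dimension and modest observation dimension. However, its bounds rest on the estimates of [19], which deteriorate with the ratio of the largest to the smallest value of $f_\theta$. Even for independent coordinates, the usual test case for high-dimensional Monte Carlo [2, 3], that ratio is typically exponential in $d$. It is not clear whether this loss belongs to the proof or to the method.

We answer this for independent coordinates, each with mixing ratio $B$, and a likelihood whose upper, lower and regularity bounds do not depend on $d$. The answer involves
$$T=(1+B/d)^d,$$
which is at least $2^d$ for $d\le B$ and never exceeds $e^B$. Our contributions are as follows.

1. We construct models and data for which the constants in the bias bounds are at least a positive power of $T$, with a further factor $\sqrt d$ for the score and filter derivative.
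2. We prove upper bounds of the same form for product initial laws. For fixed $B>1$ we find the exact additional cost of a general initial law.
3. For product initial laws, we bound the variance of the ABC sequential Monte Carlo (SMC) likelihood estimate by means of a power of $T$. We also show that any algorithm which learns the likelihood by querying states needs a positive power of $T$ queries in the worst case.

The dimension-free results known to us require other structure. Whiteley [20] obtains Wasserstein contraction of filters with linear Gaussian signals and log-concave likelihoods. Rebeschini and van Handel [17] control local errors when observations are local and interactions are weak. González, Elvira and Míguez [11] treat static importance sampling. Closest in method are Eberle and Marinelli [9] and Schweizer [18], who use hypercontractive estimates for SMC samplers. There the kernels leave the successive targets invariant and are assumed to mix well for them. Here mixing is assumed for the signal alone, and no smallness of the likelihood ratio is required.

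Several of our ideas are borrowed. That hyperboundedness and positivity together produce a spectral gap goes back to Gross [12] and Aida [1]. We also use reverse hypercontractivity [4, 15], the two-function induction described in [16], and the second-moment expansion of [5]. Our main example is a version of the classical double-well tunnelling mechanism.

Section 2 gives the model and the results on the bias. Section 3 treats computational cost, Section 4 describes the examples, and Section 5 concludes. Proofs are given in the appendix.

## 2 Model and Approximation

### 2.1 Model

Let $\mathsf X=\mathsf E^d$, with $\mathsf E\subset\mathbb R$ compact. The observation space $\mathsf Y$ is a subset of $\mathbb R^{d_y}$ or a torus, and densities are taken with respect to Lebesgue measure. The parameter lies in an open interval, and $\nabla$ denotes differentiation in $\theta$. The initial law $\mu$ does not depend on $\theta$. For fixed data $y_{1:n}$, the marginal likelihood is
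$$p_\theta(y_{1:n})=\int\mu(dx_0)\prod_{k=1}^nf_\theta(x_k|x_{k-1})g_\theta(y_k|x_k)\,dx_{1:n}.$$
The filter $F^n_\theta$ is the law of $X_n$ given $y_{1:n}$, and the filter derivative is $\widetilde F^n_\theta=\nabla F^n_\theta$.

### 2.2 ABC Approximation

Let $A_{\epsilon,y}=\{u\in\mathsf Y:|u-y|<\epsilon\}$, assumed to have positive volume, and set
$$g_{\theta,\epsilon}(y|x)=\frac1{\mathrm{vol}(A_{\epsilon,y})}\int_{A_{\epsilon,y}}g_\theta(u|x)\,du .$$
Replacing $g_\theta$ by $g_{\theta,\epsilon}$ defines $p_{\theta,\epsilon}$, $F^n_{\theta,\epsilon}$ and $\widetilde F^n_{\theta,\epsilon}$. With $\|\nu\|=\sup_{|\varphi|\le1}|\nu(\varphi)|$, the three biases of interest are
$$\Delta_F=\|F^n_\theta-F^n_{\theta,\epsilon}\|,\qquad \Delta_S=\frac1n\big|\nabla\log p_\theta(y_{1:n})-\nabla\log p_{\theta,\epsilon}(y_{1:n})\big|,\qquad \Delta_D=\|\widetilde F^n_\theta-\widetilde F^n_{\theta,\epsilon}\|.$$
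The results of [10, 13] bound each of them by a multiple of $\epsilon$, uniformly in $n$ and in the data.

### 2.3 Results

Fix $\kappa>1$ and $L>0$, and let $B\ge1$. The following assumptions are required for all values of their arguments.

- **(A1)** *Independent, Mixing Coordinates.* We have $f_\theta(x'|x)=\prod_{i=1}^df_{\theta,i}(x_i'|x_i)$, where each $f_{\theta,i}$ is a positive transition density on $\mathsf E$ with $f_{\theta,i}(z'|z)\le Bf_{\theta,i}(z'|\tilde z)$.
- **(A2)** *Bounded Likelihood.* We have $\kappa^{-1}\le g_\theta(y|x)\le\kappa$.
- **(A3)** *Bounded Gradients.* The densities are differentiable in $\theta$, with $|\nabla\log f_{\theta,i}|\le L$ and $|\nabla g_\theta|\le L$.
- **(A4)** *Lipschitz Continuity.* Both $g_\theta(y|x)$ and $\nabla g_\theta(y|x)$ are $L$-Lipschitz in $y$.

These are the conditions of [10], with those on the dynamics imposed one coordinate at a time. The gradient condition in [10] is printed with a positive lower bound, which the derivative of a density cannot satisfy, so we read it as a bound on the modulus. Nothing beyond measurability is assumed about how $g_\theta$ depends on $x$.

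Since $|\log g_{\theta,\epsilon}-\log g_\theta|\le\kappa L\epsilon$, the bias of the log-likelihood is at most $\kappa Ln\epsilon$ in every dimension. The other biases behave differently. We begin with the lower bound, which is proved in Appendix B.

**Theorem 2.1.** *There is $c=c(\kappa,L)>0$ with the following property. For every $d\ge1$ and $B\ge1$ there are a model satisfying (A1-4), with $d_y=1$ and a product initial law, a value of $\theta$, a horizon $n\ge cT^c$ and data $y_{1:n}$ such that, for all $0<\epsilon\le1/(8n)$,*
$$\Delta_F\ge cn\epsilon,\qquad \Delta_S\ge c\sqrt d\,n\epsilon,\qquad \Delta_D\ge c\sqrt d\,n\epsilon .$$

**Remark 2.1.** Take $B=d$, so that $T=2^d$. The hidden chain then mixes in $\mathcal O(d\log d)$ steps, by Lemma E.1. Nevertheless, the ABC filter has a bias of order one at a tolerance that is exponentially small in $d$. In particular, the constants in [10, 13] cannot be made polynomial in $d$ and $B$.

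The next result shows that only the power of $T$ in Theorem 2.1 could be increased. It is proved in Appendix C.

**Theorem 2.2.** *Assume (A1-4) and let $\mu$ be a product measure, for instance a point mass. There is $C=C(\kappa,L)$ such that, for all $n$, $y_{1:n}$, $\theta$ and $\epsilon>0$,*
$$\Delta_F\le T^C\epsilon,\qquad \Delta_S\le\sqrt d\,T^C\epsilon,\qquad \Delta_D\le\sqrt d\,T^C\epsilon .$$

**Remark 2.2.** For fixed $B$, one-step mixing arguments give constants exponential in $d$. Multi-step arguments, as in [8], compare transition densities after about $B\log d$ steps and pay a power of $\kappa$ for each step, which gives $d^{\mathcal O(B)}$. In Theorem 2.2 the corresponding factor is at most $e^{CB}$ for every $d$.

The bounds in [10] allow any initial law. This generality has a logarithmic price. Write $\ell=\log(ed)$.

**Theorem 2.3.** *(i) Assume (A1-4). There is $C=C(\kappa,L)$ such that, for all $\mu$, $n$, $y_{1:n}$, $\theta$ and $\epsilon>0$,*
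$$\Delta_F\le \ell\,T^C\epsilon,\qquad \Delta_S\le\sqrt d\,\ell\,T^C\epsilon,\qquad \Delta_D\le\sqrt d\,\ell^2\,T^C\epsilon .$$
*(ii) Fix $B>1$. There is $c=c(\kappa,L,B)>0$ such that, for all large $d$, some model satisfying (A1-4) and some $\mu$, $\theta$, $n$, $y_{1:n}$ give*
$$\liminf_{\epsilon\to0}\frac{\Delta_F}\epsilon\ge c\ell,\qquad \liminf_{\epsilon\to0}\frac{\Delta_S}\epsilon\ge c\sqrt d\,\ell,\qquad \liminf_{\epsilon\to0}\frac{\Delta_D}\epsilon\ge c\sqrt d\,\ell^2 .$$

Part (i) is proved in Appendix C. Part (ii) is proved in Appendix B, with a horizon of order $\log d$.

## 3 Computational Cost

### 3.1 SMC

We consider the algorithm of [10, 13] with proposal $f_\theta$. It starts from $N$ independent, equally weighted draws from $\mu$. At time $k$ it resamples multinomially, moves each particle by $f_\theta$, draws $U_k^{(i)}$ from $g_\theta(\cdot|X_k^{(i)})$, and assigns the weight
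$$\widetilde W_k^{(i)}=\mathbb I_{A_{\epsilon,y_k}}(U_k^{(i)})\big/\mathrm{vol}(A_{\epsilon,y_k}).$$
The estimate $p^N_{\theta,\epsilon}(y_{1:n})=\prod_{k=1}^nN^{-1}\sum_i\widetilde W_k^{(i)}$, set to zero if all weights vanish at some time, is unbiased for $p_{\theta,\epsilon}(y_{1:n})$ [8]. Let $v_\epsilon=1\wedge\min_k\mathrm{vol}(A_{\epsilon,y_k})$. The following is proved in Appendix D.

**Theorem 3.1.** *Assume (A1-2) and let $\mu$ be a product measure. There is $C=C(\kappa)$ such that, for all $N$, $n$, $y_{1:n}$, $\theta$ and $\epsilon>0$,*
$$\mathbb E\bigg[\Big(\frac{p^N_{\theta,\epsilon}(y_{1:n})}{p_{\theta,\epsilon}(y_{1:n})}\Big)^2\bigg]\le\Big(1+\frac{T^C}{Nv_\epsilon}\Big)^{n+1}.$$

Thus $(n+1)e^{CB}/v_\epsilon$ particles keep the relative variance bounded in every dimension. For this class of models, this confirms the expectation in [10] that the simulation error remains controlled as $d$ grows.

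### 3.2 A Lower Bound for All Algorithms

Consider a randomised algorithm that knows $f_\theta$, $\mu$ and the data. It learns about the likelihood only through adaptive *queries*, each of which names a state $x$ and receives the whole density $g_\theta(\cdot|x)$. A query is at least as informative as a simulated observation. The following is proved in Appendix B.

**Theorem 3.2.** *There is $c=c(\kappa,L)>0$ such that the following holds for all $d$, $B$ and $n\ge c^{-1}\log T$. Suppose that an algorithm makes at most $Q$ queries. Suppose also that, for all data and all models satisfying (A1-4) with product initial law, its output is within $cn$ of $\log p_\theta(y_{1:n})$ with probability at least $2/3$. Then $Q\ge\lfloor cT^c\rfloor$. The same holds with $p_{\theta,\epsilon}$ in place of $p_\theta$, for any $\epsilon\le1/8$.*

**Remark 3.1.** For $n$ of order $\log T$ and fixed $v_\epsilon$, Theorem 3.1 and Chebyshev's inequality give this accuracy for $\log p_{\theta,\epsilon}$ with $T^{\mathcal O(1)}$ simulations. In this regime the SMC algorithm is optimal in the worst case, up to the power of $T$.

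## 4 Examples

### 4.1 Model and Data

In all examples $\mathsf Y=\mathbb R/\mathbb Z$, and $|y|$ is the distance to $0$. The data are $y_k=0$, the parameter space is $(-1,1)$, and biases are evaluated at $\theta=0$. Let $\chi(y)$ equal $1$ for $|y|\le1/8$ and $0$ for $|y|\ge1/4$, and be linear in between. Let $a\in(0,1/2]$ be a small constant.

Split $\mathsf E=[0,1]$ into four equal cells, labelled by $(\sigma,\omega)\in\{-1,1\}^2$. At each step, each coordinate reverses its $\sigma$ with probability $\beta=1/(B+1)$. It independently draws a new $\omega$ with mean $a\theta$, and then picks a uniform point of the resulting cell. Thus (A1) holds and $|\nabla\log f_{\theta,i}|\le2a$.

Let $\Omega(x)=\mathrm{sign}(\sum_i\omega_i)$, with $\mathrm{sign}(0)=0$. Let $M(x)\in\{-1,0,1\}$ be a function of $\sigma_1,\dots,\sigma_d$, and let $a_0\in\{0,a\}$. Define
$$J_x(y)=\chi(y)\big\{(1+a_0M^2)(1+aM\Omega)(1+2aM|y|)-1\big\},\qquad g(y|x)=1+J_x(y)-J_x(y+\tfrac12).$$
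This integrates to one and does not depend on $\theta$. The supremum and Lipschitz constant of $J_x$ are $\mathcal O(a)$. We fix $a=a(\kappa,L)$ small enough that (A2-4) hold, both here and in Section 4.4.

For $0\le\epsilon\le1/8$, with $\epsilon=0$ standing for the exact model,
$$g_\epsilon(0|x)=(1+a_0M^2)(1+aM\Omega)(1+a\epsilon M).$$
Write $M_k=M(X_k)$, and let $w(\theta)$ be the prior mean of $\Omega(X_k)$ for $k\ge1$. After the $\omega$'s are integrated out, a path of the $\sigma$'s carries the weight
$$\prod_{k=1}^n(1+a_0M_k^2)\,(1+aw(\theta)M_k)\,(1+a\epsilon M_k).\tag{1}$$
The prior mean of (1) is $p_{\theta,\epsilon}(y_{1:n})$. We write $\mathbb Q_{\theta,\epsilon}$ for the corresponding posterior law of the path.

At $\theta=0$, the sum $\sum_i\omega_i$ has second moment $d$ and fourth moment at most $3d^2$. By Hölder's inequality,
$$w(0)=0,\qquad w'(0)=a\,\mathbb E\Big|\sum_i\omega_i\Big|\ge a\sqrt{d/3}.\tag{2}$$

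### 4.2 Two Wells

For Theorem 2.1, take $\mu$ uniform and $a_0=a$, and choose $r\le d$. Put $M=\pm1$ if $\sigma_1=\dots=\sigma_r=\pm1$, and $M=0$ otherwise. We call the sets $\{M=\pm1\}$ the wells.

If $r$ is at most a small multiple of $B$, the reward $1+a$ outweighs the cost of keeping $r$ signs fixed. The posterior path then stays near one well. Moving to the other requires all $r$ signs to reverse in quick succession, so it happens exponentially rarely. Until it does, the small preference $a\epsilon$ that ABC gives to one well accumulates.

### 4.3 A Shared Initial Sign

For Theorem 2.3(ii), take $a_0=0$ and $M=\mathrm{sign}(\sum_i\sigma_i)$. Under $\mu$, all the $\sigma_i$ equal one random sign $\varsigma$, with $\mathbb P(\varsigma=1)=3/4$. The majority remembers $\varsigma$ for a time of order $\log d$.

### 4.4 A Hidden Well

For Theorem 3.2, split $\mathsf E$ into $q$ equal cells instead, and take $\mu$ uniform. A coordinate keeps its cell with probability $B/(B+q-1)$ and moves to each other cell with probability $1/(B+q-1)$. Its position within the cell is uniform. For $z\in\{1,\dots,q\}^r$, let $\mathbb I_z(x)$ indicate that the first $r$ coordinates lie in the cells $z$. We compare the likelihood $g\equiv1$ with
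$$g^z(y|x)=1+a\,\mathbb I_z(x)\{\chi(y)-\chi(y+\tfrac12)\}.$$

## 5 Summary

For independent hidden coordinates and a likelihood bounded above and below, we have shown how far the bias bounds of [10] can be improved in the state dimension. With a product initial law, the exponential factor can be reduced to a power of $(1+B/d)^d$ and no further, and the gradients carry an unavoidable factor $\sqrt d$.

Several questions remain. We have not found the exact power of $T$. Our lower bounds use data chosen adversarially, as the bounds in [10] permit, and data drawn from the model may behave better. We make no claim about the bias of the maximiser of the likelihood. Finally, for $d>B$ the proof of Theorem E.1(i) uses the dynamics only through Lemma E.2, and it would be interesting to establish that lemma for weakly interacting coordinates.

## A Notations

Constants $c,C>0$ depend only on $\kappa$ and $L$ and may change from line to line. We have
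$$1+B\le T\le e^B,\qquad T\ge2^{d\wedge B},$$
and $T$ increases with $d$. We write $x\lesssim y$ for $x\le T^Cy$. Since $T\ge2$, this notation absorbs constants.

We use $\mathbb P$ for the law of the hidden chain and $\mathbb P[\cdot]$ for its expectation. For all $p>0$, set $\|\varphi\|_p=\mathbb P[|\varphi|^p]^{1/p}$, where a function attached to time $k$ is evaluated at $X_k$.

Given measurable potentials $G_1,\dots,G_n:\mathsf X\to[1,\kappa^2]$, define for $0\le j\le k\le n$
$$G_{j,k}=\prod_{l=j+1}^kG_l(X_l),\qquad Z_{j,k}=\mathbb P[G_{j,k}],\qquad R_{j,k}\varphi(x)=\mathbb P[G_{j,k}\,\varphi(X_k)\,|\,X_j=x],$$
$$\alpha_{j,k}=\mathbb P[G_{j,k}\,|\,X_k]/Z_{j,k},\qquad b_{j,k}=R_{j,k}1/Z_{j,k},\qquad d\mathbb Q=(G_{0,n}/Z_{0,n})\,d\mathbb P .$$
The process $X_{0:n}$ is Markov under $\mathbb Q$. The choice $G_k=\kappa g_\theta(y_k|\cdot)$ makes $\mathbb Q$ the smoothing distribution. Finally, $\mathrm{Cum}(U,V,W)$ is the expected product of the three centred variables, and $\mathrm{osc}=\sup-\inf$.

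## B Lower Bounds

Set
$$\gamma=\tfrac14\log(1+a),\qquad r=d\wedge\lfloor\gamma B/e\rfloor,\qquad \Lambda=(\gamma B/r)^r,$$
with $\Lambda=1$ if $r=0$. Then $\gamma<1/8$, $\Lambda\ge e^r$, and
$$\Lambda\ge cT^c.\tag{3}$$
To check (3), consider three cases.

- If $r=0$, then $T\le e^B\le e^{e/\gamma}$.
- If $r=d$, then $z=\gamma B/d\ge e$, and $1+B/d\le2z/\gamma\le z^{1+\log(2/\gamma)}$.
- If $r=\lfloor\gamma B/e\rfloor\ge1$, then $\Lambda\ge e^{\gamma B/(2e)}\ge T^{\gamma/(2e)}$.

*Proof of Theorem 2.1.* We use the model of Section 4.2. Put $\lambda_k=\mathbb Q_{0,\epsilon}[M_k]$ and $\bar\lambda=n^{-1}\sum_k\lambda_k$. By the symmetry $\sigma\mapsto-\sigma$, these vanish at $\epsilon=0$.

The function $\varphi=M\Omega/(1+aM\Omega)$ has $|\varphi|\le2$, and
$$F^n_{\theta,\epsilon}(\varphi)=w(\theta)\,\mathbb Q_{\theta,\epsilon}\big[M_n/(1+aw(\theta)M_n)\big].$$
Hence $\widetilde F^n_{0,\epsilon}(\varphi)=w'(0)\lambda_n$. Together with (1), this gives
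$$\Delta_F\ge|\lambda_n|,\qquad \Delta_S=aw'(0)|\bar\lambda|,\qquad \Delta_D\ge\tfrac12w'(0)|\lambda_n| .$$
By (2), it suffices to find $n\ge cT^c$ for which $\lambda_n$ and $\bar\lambda$ are at least $cn\epsilon$.

Let $\Lambda_0=\Lambda_0(\gamma)>1$ be a large constant. If $\Lambda<\Lambda_0$, then $T$ is bounded by (3). In that case we use $M=\sigma_1$ and $n=1$, for which $\lambda_1=a\epsilon$.

Now suppose $\Lambda\ge\Lambda_0$, so that $r\ge1$, and take $n=\lfloor\gamma^2\Lambda/200\rfloor$. Write $\mathbb Q=\mathbb Q_{0,0}$. Only the first $r$ signs matter. Since $r\beta\le\gamma$ and $\beta\le1/2$, a step that stays in a well has probability times weight equal to
$$(1-\beta)^r(1+a)\ge e^{-2\gamma}e^{4\gamma}=e^{2\gamma}.\tag{4}$$

**Crossings are rare.** Let $\mathcal C$ be the event that $M_1,\dots,M_n$ include both $1$ and $-1$. On $\mathcal C$ there are $s,l\ge1$ such that $M_s=-M_{s+l}\ne0$ and $M$ vanishes at the times in between.

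For fixed $s$ and $l$, compare this with the event $M_s=\dots=M_{s+l}\neq0$. The two events have the same total weight up to time $s$ and, by symmetry, the same total weight after time $s+l$. The middle $l$ steps contribute at most $(1+a)(l\beta)^r$ to the first event, because every sign must reverse. They contribute at least $e^{2\gamma l}$ to the second, by (4). Using $l^re^{-\gamma l}\le(r/\gamma)^r$ and $\beta\le1/B$, we obtain
$$\mathbb Q(\mathcal C)\le2n\sum_{l\ge1}(l\beta)^re^{-2\gamma l}\le\frac{2n}{\gamma\Lambda}\le\frac\gamma{100}.\tag{5}$$

**The wells are often occupied.** Let $V=\sum_kM_k^2$. Paths that start in a given well and stay there show that the normalising constant of $\mathbb Q$ is at least $2^{-r}e^{2\gamma n}$. A path with $V\le n/4$ has weight at most $e^{\gamma n}$. Thus, for $\Lambda_0$ large,
$$\mathbb Q(V\le n/4)\le2^re^{-\gamma n}\le\Lambda e^{-\gamma n}\le\gamma/100.\tag{6}$$
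By (4), the probability that the last visit to a well is at time $n-l$ is at most $e^{-2\gamma l}\,\mathbb Q(M_n\ne0)$. Summing over $l\ge0$ gives $\mathbb Q(M_n\ne0)\ge(1-e^{-2\gamma})\,\mathbb Q(V\ge1)$. With (6), this yields
$$\mathbb Q(M_n\ne0)\ge\frac\gamma2,\qquad \frac1n\sum_k\mathbb Q(M_k\ne0)=\frac{\mathbb Q[V]}n\ge\frac\gamma2.\tag{7}$$

**The bias accumulates.** Put $t=a\epsilon\le1/n$ and $\Pi_\pm=\prod_k(1\pm tM_k)$. Then $\Pi_+\le e$ and $|\Pi_+-\Pi_-|\le2etn$. Off $\mathcal C$,
$$M_k(\Pi_+-\Pi_-)=M_k^2\{(1+t)^V-(1-t)^V\}\ge2tVM_k^2 .$$
By symmetry, $\lambda_k\,\mathbb Q[\Pi_+]=\frac12\mathbb Q[M_k(\Pi_+-\Pi_-)]$. Therefore
$$\lambda_k\,\mathbb Q[\Pi_+]\ge tn\Big\{\tfrac14\big(\mathbb Q(M_k\ne0)-\mathbb Q(\mathcal C)-\mathbb Q(V\le n/4)\big)-e\,\mathbb Q(\mathcal C)\Big\}.$$
By (5)-(7), the expression in braces is at least $\gamma/12$, both for $k=n$ and on average over $k$. Hence $\lambda_n$ and $\bar\lambda$ are at least $a\gamma n\epsilon/(12e)$. Finally, $n\ge cT^c$ by (3). ∎

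*Proof of Theorem 2.3(ii).* We use the model of Section 4.3. Put $\rho=1-2\beta\in(0,1)$ and $n=\lfloor\log d/(4\log(1/\rho))\rfloor$.

Given $\varsigma$, the variables $\varsigma\sigma_i$ at a time $k\le n$ are independent, with mean $\rho^k\ge d^{-1/4}$. By Hoeffding's inequality, $M_1=\dots=M_n=\varsigma$ except with prior probability at most $ne^{-\sqrt d/2}$. This tends to zero as $d\to\infty$.

Let $\bar M=n^{-1}\sum_kM_k$. At $\theta=\epsilon=0$ the weight (1) equals one. Differentiating there gives, with moments taken under the prior,
$$\partial_\epsilon F^n_{\theta,\epsilon}(M)=an\,\mathrm{Cov}(M_n,\bar M),\qquad \partial_\epsilon\nabla\log p_{\theta,\epsilon}(y_{1:n})=a^2w'(0)n^2\,\mathrm{Var}(\bar M),$$
$$\partial_\epsilon\widetilde F^n_{\theta,\epsilon}(M)=a^2w'(0)n^2\,\mathrm{Cum}(M_n,\bar M,\bar M).$$
As $d\to\infty$, these three moments tend to the corresponding moments of $\varsigma$, namely $3/4$, $3/4$ and $-3/4$. Since $n$ is of order $\ell$, the result follows from (2). ∎

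*Proof of Theorem 3.2.* If $r=0$, then $T$ is bounded and the claim is empty for small $c$. Otherwise, use Section 4.4 with $q=\lceil\gamma B/r\rceil$. Then $\Lambda\le q^r\le(1+B/r)^r\le T$.

The first $r$ coordinates all keep their cells at a given step with probability $(1+(q-1)/B)^{-r}\ge e^{-\gamma}$. So, for $n\ge\gamma^{-1}\log T$, the log-likelihood under $g^z$ is at least $3\gamma n-r\log q\ge2\gamma n$. Under $g\equiv1$ it is zero. ABC with $\epsilon\le1/8$ changes neither value.

Take $c<\gamma$. The output is then below $\gamma n$ with probability at least $2/3$ under $g\equiv1$, and with probability at most $1/3$ under each $g^z$. With the same internal randomness, the two runs agree unless the run under $g\equiv1$ queries a state with $\mathbb I_z=1$. That run must therefore query each of these $q^r$ disjoint sets with probability at least $1/3$. Hence $Q\ge q^r/3\ge\Lambda/3$, and (3) completes the proof. ∎

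## C Upper Bounds on the Bias

For $t\in[0,1]$, put $g^t=(1-t)g_\theta+tg_{\theta,\epsilon}$. Let $p^t$ and $F^t$ be the corresponding marginal likelihood and filter at time $n$. Let $\mathbb Q$ be defined by $G_k=\kappa g^t(y_k|\cdot)$. Set
$$h_k=\partial_t\log g^t(y_k|X_k),\qquad s_k=\nabla\log f_\theta(X_k|X_{k-1})+\nabla\log g^t(y_k|X_k),$$
and write $H=\sum_kh_k$, $H'=\sum_k\nabla h_k$ and $S=\sum_ks_k$. By (A2-4),
$$|h_k|\le\kappa L\epsilon,\qquad |\nabla h_k|\le(\kappa L+\kappa^2L^2)\epsilon .$$

Let $\varphi=\varphi(X_n)$ with $|\varphi|\le1$. All the logarithmic derivatives are bounded, so we may differentiate under the integral sign. With moments taken under $\mathbb Q$,
$$\begin{aligned}\partial_tF^t(\varphi)&=\mathrm{Cov}(\varphi,H),\\ \partial_t\nabla\log p^t&=\mathrm{Cov}(S,H)+\mathbb Q[H'],\\ \partial_t\nabla F^t(\varphi)&=\mathrm{Cum}(\varphi,S,H)+\mathrm{Cov}(\varphi,H').\end{aligned}\tag{8}$$
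It suffices to bound these uniformly in $t$ and $\varphi$. Clearly $|\mathbb Q[H']|\le Cn\epsilon$.

*Proof of Theorem 2.2.* By Theorem E.1(ii), $\mathbb Q[s_k^2]\lesssim d$. Apply Theorem E.1(i) term by term and sum the geometric series. The dependence of $s_k$ on $X_{k-1}$ shortens a time gap by at most one, which costs only a constant factor. We get
$$|\mathrm{Cov}(\varphi,H)|+|\mathrm{Cov}(\varphi,H')|\lesssim\epsilon,\qquad|\mathrm{Cov}(\varphi,S)|\lesssim\sqrt d,\qquad|\mathrm{Cov}(S,H)|\lesssim n\sqrt d\,\epsilon.\tag{9}$$

Next consider $\mathrm{Cum}(\varphi,s_j,h_k)$. The times $j\wedge k\le j\vee k\le n$ leave two gaps, and the larger has length at least $(2n-j-k)/4$. The cumulant is the covariance between the single variable on one side of that gap and the product of the two centred variables on the other. Since $\varphi$ and $h_k$ are bounded, only the second moment of $s_j$ is needed. Theorem E.1 gives
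$$|\mathrm{Cum}(\varphi,S,H)|\lesssim\sqrt d\,\epsilon\sum_{j,k\le n}e^{-(2n-j-k)/(4\tau)}\lesssim\sqrt d\,\epsilon.\tag{10}$$
Insert (9) and (10) into (8) and integrate over $t$. ∎

*Proof of Theorem 2.3(i).* Let $\mathbb Q^x$ be $\mathbb Q$ conditioned on $X_0=x$. A point mass is a product measure, so Theorem E.1, (9) and (10) hold under $\mathbb Q^x$, uniformly in $x$.

Put $m_0=\lceil B\log(2d)\rceil$. In the notation of Lemma E.1, $B_{m_0}^d\le(1-1/(2d))^{-d}\le2$. By that lemma, if $n\ge m_0$, the density of $\mathbb Q^x$ with respect to $\mathbb Q^{x'}$ on $\sigma(X_{m_0:n})$ is a function of $X_{m_0}$ bounded by $4\kappa^{4m_0}$.

Let $U$ be a function of $X_{k:n}$. If $k\ge m_0$, then $\mathbb Q^x[U]-\mathbb Q^{x'}[U]$ is the covariance under $\mathbb Q^{x'}$ of this density with $U$. Put $k_0=m_0+\tau\log(4\kappa^{4m_0})\lesssim\ell$, and write $\bar U(x)=\mathbb Q^x[U]$. Theorem E.1(i) for $k\ge k_0$, and the trivial bound for $k<k_0$, give
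$$\mathrm{osc}\,\bar U\le2e^{-(k-k_0)_+/\tau}\sup_x\mathbb Q^x[U^2]^{1/2}.$$
Sum this over the terms of $H$, $H'$ and $S$, and note that $ne^{-(n-k_0)_+/\tau}\le k_0+\tau$. We find
$$\mathrm{osc}\,\bar H+\mathrm{osc}\,\bar H'\lesssim\ell\epsilon,\qquad\mathrm{osc}\,\bar S\lesssim(n\wedge\ell)\sqrt d,\qquad\mathrm{osc}\,\bar\varphi\lesssim1\wedge(\ell/n).\tag{11}$$

The law of total covariance, with (9) and (11), now gives
$$|\mathrm{Cov}(\varphi,H)|+|\mathrm{Cov}(\varphi,H')|\lesssim\ell\epsilon,\qquad|\mathrm{Cov}(S,H)|\lesssim n\ell\sqrt d\,\epsilon .$$
Conditioning the third cumulant on $X_0$ in the same way,
$$\begin{aligned}\mathrm{Cum}(\varphi,S,H)={}&\mathbb Q[\mathrm{Cum}(\varphi,S,H|X_0)]+\mathrm{Cov}\big(\bar\varphi,\mathrm{Cov}(S,H|X_0)\big)+\mathrm{Cov}\big(\bar S,\mathrm{Cov}(\varphi,H|X_0)\big)\\&+\mathrm{Cov}\big(\bar H,\mathrm{Cov}(\varphi,S|X_0)\big)+\mathrm{Cum}(\bar\varphi,\bar S,\bar H).\end{aligned}$$
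By (9)-(11), the five terms are bounded in modulus by $T^C\sqrt d\,\epsilon$ times $1$, $\ell$, $\ell$, $\ell$ and $\ell^2$, respectively. The result follows from (8). ∎

## D Variance of the Likelihood Estimate

*Proof of Theorem 3.1.* Take $G_k=\kappa g_{\theta,\epsilon}(y_k|\cdot)$, $R_k=R_{k-1,k}$ and $\delta=\kappa/(Nv_\epsilon)$. Let $\Gamma_0$ be the empirical measure of the initial particles. For $k\ge1$, let
$$\Gamma_k(\varphi)=\Gamma_{k-1}(1)\,\frac\kappa N\sum_{i=1}^N\widetilde W_k^{(i)}\varphi(X_k^{(i)}).$$
The ratio in the theorem is $\Gamma_n(1)/Z_{0,n}$.

Given the past, the pairs $(X_k^{(i)},U_k^{(i)})$ are i.i.d. Separate the off-diagonal and diagonal terms, and use $R_k1\ge1$. For $\varphi,\psi\ge0$, this gives
$$\mathbb E[\Gamma_k(\varphi)\Gamma_k(\psi)]\le\mathbb E[\Gamma_{k-1}(R_k\varphi)\Gamma_{k-1}(R_k\psi)]+\delta\,\mathbb E[\Gamma_{k-1}(R_k(\varphi\psi))\Gamma_{k-1}(R_k1)].$$
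Similarly, $\mathbb E[\Gamma_0(\varphi)\Gamma_0(\psi)]\le\mu(\varphi)\mu(\psi)+\delta\mu(\varphi\psi)$.

Iterate from $k=n$, recording the times at which the second term is chosen. With $\bar R_{j,k}=(Z_{0,j}/Z_{0,k})R_{j,k}$, we obtain
$$\frac{\mathbb E[\Gamma_n(1)^2]}{Z_{0,n}^2}\le1+\sum_{s\ge1}\delta^s\sum_{0\le k_1<\dots<k_s\le n}\mathbb P[\alpha_{0,k_1}\Phi_1].$$
Here $k_{s+1}=n$, $\Phi_{s+1}=1$, and
$$\Phi_i=(\bar R_{k_i,k_{i+1}}1)\,(\bar R_{k_i,k_{i+1}}\Phi_{i+1}).$$
By the binomial theorem, it suffices to show that $\mathbb P[\alpha_{0,k_1}\Phi_1]\le T^{Cs}$.

Suppose that $d\le B$. Any two values of $\bar R_{j,k}1$ are within a factor $T\kappa^{2d}\lesssim1$ of each other. This is immediate if $k-j<d$, and otherwise follows from Lemma E.1 with $l=d$. As $\mathbb P[\alpha_{0,j}\bar R_{j,k}1]=1$, we have $\sup\bar R_{j,k}1\lesssim1$. Hence $\sup\Phi_i\lesssim\sup\Phi_{i+1}$, which suffices.

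Suppose that $d>B$, and let $m$ and $K\lesssim1$ be as in Section E.1. If $k_{i+1}-k_i<m$, then $\|\Phi_i\|_2\le K^2\|\Phi_{i+1}\|_2$ directly. Otherwise, Hölder's inequality and Lemma E.3(ii)-(iii) give
$$\|\Phi_i\|_2\le\|\bar R_{k_i,k_{i+1}}1\|_{10}\,\|\bar R_{k_i,k_{i+1}}\Phi_{i+1}\|_{10}\lesssim\|\Phi_{i+1}\|_2 .$$
The Cauchy-Schwarz inequality and Lemma E.3(i) complete the proof. None of the constants here involves $L$. ∎

## E Forgetting under the Smoothing Distribution

**Theorem E.1.** *Assume (A1), let $\mu$ be a product measure, and let the potentials take values in $[1,\kappa^2]$.*

*(i) There is $\tau\in[1,T^C]$, depending only on $d$, $B$ and $\kappa$, such that for $j\le k$ and square-integrable $U=U(X_{0:j})$, $V=V(X_{k:n})$,*
$$|\mathrm{Cov}_{\mathbb Q}(U,V)|\le2e^{-(k-j)/\tau}\,\mathbb Q[U^2]^{1/2}\,\mathbb Q[V^2]^{1/2}.$$

*(ii) If (A3) also holds, then $\xi_k=\nabla\log f_\theta(X_k|X_{k-1})$ satisfies $\mathbb Q[\xi_k^2]\lesssim d$.*

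*Proof.* For (i), it suffices to find $m\lesssim1$ and $\zeta\in(0,1/2]$ with $1/\zeta\lesssim1$ such that, under $\mathbb Q$, functions of $X_j$ and $X_{j+m}$ always have correlation at most $1-\zeta$. Conditional expectation across $m$ steps then contracts centred functions in $L^2(\mathbb Q)$ by $1-\zeta$. By the Markov property, the correlation of $U$ and $V$ is at most $(1-\zeta)^{\lfloor(k-j)/m\rfloor}$ in modulus, so $\tau=m/\zeta$ will do.

**The case $d\le B$.** Take $m=d$ and $\zeta=(T\kappa^{2d})^{-2}$. These are admissible because $T\ge2^d$. By Lemma E.1, the law of $(X_j,X_{j+d})$ under $\mathbb Q$ dominates $\zeta$ times the product of its marginals. The remainder is $1-\zeta$ times another coupling of the same marginals, so correlations are at most $1-\zeta$. Part (ii) follows from $|\xi_k|\le dL$ and $d\le T$.

**The case $d>B$.** Take $m=\lceil4B\rceil$ and $K=\kappa^{2m}$. Both are $\lesssim1$, because $T\ge2^B$.

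Let $k=j+m$, $\alpha=\alpha_{0,j}$ and $b=b_{k,n}$. These functions have mean one, and $\|\alpha\|_2,\|b\|_2\lesssim1$ by Lemma E.3. For measurable $I,I'\subset\mathsf X$, the Markov property gives
$$\nu(I,I'):=\mathbb Q(X_j\in I,X_k\in I')=\frac{\mathbb P[(\alpha\mathbb I_I)\,G_{j,k}\,(b\mathbb I_{I'})]}{\mathbb P[\alpha\,G_{j,k}\,b]} .$$
Use $1\le G_{j,k}\le K$, and apply (14) to the numerator and the denominator. With $\pi=\mathbb P[\alpha\mathbb I_I]\,\mathbb P[b\mathbb I_{I'}]$, this gives
$$\pi^{6/5}\lesssim\nu(I,I')\lesssim\pi^{4/5}.$$
Put $s=\nu(I,\mathsf X)$ and $s'=\nu(\mathsf X,I')$. Applying the last display to each of them and multiplying gives $\pi^{6/5}\lesssim ss'\lesssim\pi^{4/5}$. Eliminating $\pi$, we find $D\in[1,T^C]$ such that, for all $I$ and $I'$,
$$D^{-1}(ss')^{3/2}\le\nu(I,I')\le D\,(ss')^{2/3}.\tag{12}$$

We now use the following inequality of Lawler and Sokal [14]. Let $P$ be a Markov kernel that is reversible for a probability measure $\eta$. If $\int_AP(x,A^c)\,\eta(dx)\ge\phi\,\eta(A)\eta(A^c)$ for all measurable $A$, then $\eta(hPh)\le(1-\phi^2/8)\,\eta(h^2)$ for all centred $h\in L^2(\eta)$.

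Take two disjoint copies of $\mathsf X$. Let $P$ move from the first to the second by $\mathbb Q(X_k\in\cdot\,|X_j)$, and back by $\mathbb Q(X_j\in\cdot\,|X_k)$. It is reversible for the measure $\eta$ that puts half of each marginal on its copy.

A set with parts $I$ and $I'$ has measure $t=(s+s')/2$, and the flow out of it is
$$\tfrac12\{\nu(I,I'^c)+\nu(I^c,I')\}=t-\nu(I,I').$$
By reversibility we may assume that $t\le1/2$. There are two possibilities.

- If $t\le(2D)^{-3}$, the upper bound in (12) shows that the flow is at least $t-Dt^{4/3}\ge t/2$.
- If $t>(2D)^{-3}$, assume without loss of generality that $s\ge s'$. Then $s\ge t$ and $1-s'\ge1/2$. The lower bound in (12), applied to $I$ and $I'^c$, shows that the flow is at least $(2D)^{-1}(t/2)^{3/2}\ge t/(16D^{5/2})$.

So we may take $\phi=1/(16D^{5/2})$. Given centred functions of $X_j$ and $X_k$ with unit variance, let $h$ equal each of them on its own copy. Then $\eta(hPh)$ is their correlation. This proves (i), with $\zeta=\phi^2/8$.

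For (ii), Lemma E.3(iii) shows that the density of $\mathbb Q$ with respect to $\mathbb P$ on $\sigma(X_{k-1},X_k)$ is
$$\alpha_{0,k-1}\,G_k\,b_{k,n}\,\frac{Z_{0,k-1}Z_{k,n}}{Z_{0,n}}\lesssim\alpha_{0,k-1}\,b_{k,n}.$$
We have $\|b_{k,n}\|_{10}\le K^4$, by Lemma E.3(ii) if $n-k\ge m$ and because $b_{k,n}\le K$ otherwise. Under $\mathbb P$ and given $X_{k-1}$, the variable $\xi_k$ is a sum of $d$ independent centred terms bounded by $L$. Hoeffding's inequality therefore gives $\|\xi_k\|_5\le C\sqrt d$. By Hölder's inequality,
$$\mathbb Q[\xi_k^2]\lesssim\|\alpha_{0,k-1}\|_2\,\|b_{k,n}\|_{10}\,\|\xi_k\|_5^2\lesssim d .\qquad∎$$

### E.1 Technical Results

Throughout this section, (A1) holds, $m=\lceil4B\rceil$ and $K=\kappa^{2m}$.

**Lemma E.1.** *For $l\ge1$, let $B_l=\{1-(1-1/B)^l\}^{-1}$, so that $B_l\le(1-e^{-l/B})^{-1}\le1+B/l$. The $l$-step transition densities of each coordinate satisfy*
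$$f^{(l)}_{\theta,i}(z'|z)\le B_l\,f^{(l)}_{\theta,i}(z'|\tilde z).$$
*Consequently, $R_{j,j+l}\varphi(x)\le B_l^d\kappa^{2l}R_{j,j+l}\varphi(\tilde x)$ for all $\varphi\ge0$. The laws $\mathbb Q(X_{j+l}\in\cdot\,|X_j=x)$, for different $x$, are within a factor $(B_l^d\kappa^{2l})^2$ of each other.*

*Proof.* Let $P$ be the transition operator of one coordinate. For a bounded function $\varphi$ with positive infimum, put $\vartheta(\varphi)=1-\inf\varphi/\sup\varphi$. Scale it so that $\varphi=1+\psi$ with $\inf\psi=0$. By (A1),
$$1-\frac{P\varphi(\tilde z)}{P\varphi(z)}=\frac{P\psi(z)-P\psi(\tilde z)}{1+P\psi(z)}\le\Big(1-\frac1B\Big)\frac{P\psi(z)}{1+P\psi(z)}\le\Big(1-\frac1B\Big)\vartheta(\varphi).$$
Thus $\vartheta(P\varphi)\le(1-1/B)\vartheta(\varphi)$. Apply this $l-1$ times to $\varphi=f_{\theta,i}(z'|\cdot)$, for which $\vartheta(\varphi)\le1-1/B$. This proves the first claim.

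The second claim follows by multiplying over the coordinates and using $1\le G_{j,j+l}\le\kappa^{2l}$. The third follows because the conditional probability of a set $I$ is $R_{j,j+l}(\mathbb I_I\,b_{j+l,n})(x)/R_{j,j+l}(b_{j+l,n})(x)$. ∎

**Lemma E.2.** *Let $\mu$ be a product measure and let $|k-j|\ge m$. For bounded non-negative $\varphi=\varphi(X_j)$ and $\psi=\psi(X_k)$,*
$$\|\varphi\|_{10/11}\|\psi\|_{10/11}\le\mathbb P[\varphi\psi]\le\|\varphi\|_{10/9}\|\psi\|_{10/9}.\tag{13}$$
*Hence, if neither function vanishes almost surely,*
$$(\|\varphi\|_1\|\psi\|_1)^{6/5}(\|\varphi\|_2\|\psi\|_2)^{-1/5}\le\mathbb P[\varphi\psi]\le(\|\varphi\|_1\|\psi\|_1)^{4/5}(\|\varphi\|_2\|\psi\|_2)^{1/5},\tag{14}$$
$$\big\|\mathbb P[\varphi\,|\,X_k]\big\|_{10}\le\|\varphi\|_1^{4/5}\|\varphi\|_2^{1/5}.\tag{15}$$

*Proof.* First let $d=1$, and scale both functions to have mean one. Put $\delta_\varphi=\|\varphi-1\|_1$, $\delta_\psi=\|\psi-1\|_1$ and $\Sigma=\delta_\varphi^2+\delta_\psi^2\le8$.

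By Lemma E.1, the density of $(X_j,X_k)$ with respect to the product of its marginals differs from one by at most $B_m-1\le1/(e^4-1)<1/40$. Hence
$$|\mathbb P[\varphi\psi]-1|=|\mathbb P[(\varphi-1)(\psi-1)]|\le\delta_\varphi\delta_\psi/40\le\Sigma/80 .$$
It follows that $e^{-\Sigma/40}\le\mathbb P[\varphi\psi]\le e^{\Sigma/40}$.

Applying the Cauchy-Schwarz inequality to $|\varphi-1|=|\sqrt\varphi-1|(\sqrt\varphi+1)$ gives $\|\varphi\|_{1/2}\le1-\delta_\varphi^2/4$. The function $s\mapsto\log\|\varphi\|_{1/s}$ is convex, vanishes at $s=1$, and is at most $-\delta_\varphi^2/4$ at $s=2$. Therefore
$$\|\varphi\|_{10/11}\le e^{-\delta_\varphi^2/40},\qquad\|\varphi\|_{10/9}\ge e^{\delta_\varphi^2/40}.$$
The same holds for $\psi$, which proves (13) for $d=1$.

For general $d$, the coordinate processes are independent. Condition on the last $d-1$ coordinates at both times, and apply the case $d=1$ to the first. This replaces $\varphi$ and $\psi$ by their $L^p$ norms in the first coordinate, with $p=10/9$ for the upper bound and $p=10/11$ for the lower bound. These norms are functions of $d-1$ coordinates, and their own $L^p$ norms are $\|\varphi\|_p$ and $\|\psi\|_p$. So (13) follows by induction.

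Finally, Hölder's inequality gives
$$\|\varphi\|_{10/9}\le\|\varphi\|_1^{4/5}\|\varphi\|_2^{1/5},\qquad\|\varphi\|_1\le\|\varphi\|_{10/11}^{5/6}\|\varphi\|_2^{1/6}.$$
These yield (14). They also yield (15), by the duality of $L^{10}$ and $L^{10/9}$. ∎

**Lemma E.3.** *Let $\mu$ be a product measure and let $0\le j\le k\le n$.*

*(i) We have $\|\alpha_{j,k}\|_2\le K^2$.*

*(ii) For bounded $\varphi\ge0$, we have $\|R_{j,k}\varphi\|_2\le K^4Z_{j,k}\|\varphi\|_2$. If $k-j\ge m$, the same bound holds for $\|R_{j,k}\varphi\|_{10}$.*

*(iii) We have $Z_{0,j}Z_{j,k}\le K^3Z_{0,k}$.*

*Proof.* (i) If $k-j<m$, then $\alpha_{j,k}\le K$. Otherwise, the Markov property gives $\alpha_{j,k}\le K\,\mathbb P[\alpha_{j,k-m}|X_k]$. By (15), $\|\alpha_{j,k}\|_2\le K\|\alpha_{j,k-m}\|_2^{1/5}$, and the claim follows by induction.

(ii) Let $\|\varphi\|_2=1$ and $\psi_j=R_{j,k}\varphi/Z_{j,k}$. By (i), $\|\psi_j\|_1=\mathbb P[\alpha_{j,k}\varphi]\le K^2$ for every $j$. If $k-j<m$, then $\|\psi_j\|_2\le K$. Otherwise $\psi_j\le K\,\mathbb P[\psi_{j+m}|X_j]$. Then (15) and backward induction give
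$$\|\psi_j\|_2\le\|\psi_j\|_{10}\le K(K^2)^{4/5}(K^4)^{1/5}\le K^4 .$$

(iii) If $k-j<m$, then $Z_{j,k}\le K$ and $Z_{0,j}\le Z_{0,k}$. Otherwise, (14), (i) and (ii) give
$$Z_{0,k}\ge Z_{0,j}\,Z_{j+m,k}\,\mathbb P[\alpha_{0,j}\,b_{j+m,k}]\ge Z_{0,j}\,(K^{-1}Z_{j,k})\,K^{-6/5}.\qquad∎$$
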